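# A known acyclic gene network can exponentially reduce the sample size needed to select causal genes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two-stage methods for genetical genomics data usually assume that each gene is influenced by only a few genetic variants. A regulatory network can destroy this sparsity, because a gene inherits the variants of all its ancestors. We show that knowledge of the network can take its place. We consider a linear acyclic network of $p$ genes with sub-Gaussian genotypes and correlated normal errors. A graph containing all true edges is given, with at most $d$ direct inputs per gene. Under an instrument strength condition, we estimate the genetic component of every gene to small relative error from $d\cdot\mathrm{polylog}(pd)$ individuals, in nearly linear time. The condition holds for all regulatory weights and all depths if each gene has a local genetic signal of its own, comparable to its own noise, and the correlations among genotypes and among errors are spectrally bounded. A best subset second stage then estimates sparse causal effects at the rate of ordinary sparse regression. We also prove that the graph cannot in general be replaced by an estimate. In a class with one causal gene and at most two regulators per gene, $O(\log^3p)$ individuals identify that gene when the graph is given. Without the graph, every method needs at least of order $p^{1/5}$ individuals in the worst case.

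**Keywords:** gene network; gene selection; instrumental variable regression; minimax lower bound; weak instruments

## 1 | INTRODUCTION

Genetical genomics studies measure genotypes, gene expression and a phenotype on the same individuals, with the aim of finding the genes that act on the phenotype (Schadt et al., 2005). Unobserved factors affect both expression and phenotype, so genetic variants are used as instrumental variables (IVs). Lin et al. (2015) regressed each gene on the variants by the LASSO and selected genes among the fitted values. Zhu (2018) and Gold et al. (2020) developed this theory further. Gao et al. (2019) added the network penalty of Li and Li (2008) to the second stage. They kept the gene-by-gene first stage, and advised taking the network from a database rather than estimating it from a small sample.

These analyses require a sparse first stage. In a regulatory network, however, a variant that acts on one gene acts on all its descendants, and much of the heritability of expression is attributed to many small distant effects (Liu et al., 2019). No single variant need then be a useful instrument. Methods based on the largest sample moment (Gautier and Tsybakov, 2011) dispense with a first stage, but their bounds deteriorate when all variants are individually weak. Without structure on the first stage, $q$ weak instruments require a sample size exceeding $\sqrt q$ in order (Chao and Swanson, 2005; Mikusheva and Sun, 2022).

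It is therefore natural to use the network in the first stage. Structural equation models for gene networks were studied by Cai et al. (2013) and Chen et al. (2018), and the identification of sparse effects in such models by Pfister and Peters (2022). Computing instruments from fitted structural equations is classical (Brundy and Jorgenson, 1971; Hausman, 1975), but its theory concerns a fixed number of equations. The same is true of the efficiency theory of Guo and Perković (2022) for unconfounded acyclic models. Learning the whole distribution on a known graph takes at least of order $p$ observations (Bhattacharyya et al., 2022). With far fewer observations, every edge weight carries an appreciable error, and these errors are multiplied along possibly exponentially many paths.

Motivated by Gao et al. (2019), we ask how much a known graph is worth. We first construct an estimator whose error does not accumulate along the paths of an acyclic network with normal errors. Under an instrument strength condition, a polylogarithmic sample size suffices, with no assumption on depth, stability or first-stage sparsity. We know of no earlier guarantee of this kind. We then show that a polynomial sample size is necessary when the graph is withheld, even if its sparsity and its causal order are known.

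Two borrowed devices are important. Complex noise removes the bias of analytic functions, as in Stefanski (1989). Random rounding allows the same randomness to be reused, as in Saks and Zhou (1999).

Section 2 gives the model, the method and the upper bounds. Section 3 gives the lower bound, and Section 4 is a discussion. The proofs are in the Appendices.

## 2 | STATISTICAL METHODS AND ESTIMATION

### 2.1 | Motivation and the model

Let $G\in\mathbb R^q$, $X\in\mathbb R^p$ and $Y$ be the centered genotypes, expression measurements and phenotype of an individual, with $p\ge2$. For each gene $j$ we are given a set of regulators $\mathrm{pa}(j)\subset\{1,\dots,j-1\}$ and a set of local variants $\mathrm{cis}(j)$. Let $V_j=(X_{\mathrm{pa}(j)},G_{\mathrm{cis}(j)})$, of dimension at most $d$. The model is

$$X_j=V_j^T\theta_j+e_j\quad(j=1,\dots,p),\qquad Y=X^T\beta+\eta. \tag{1}$$

The vector $(e,\eta)$ is centered normal and independent of $G$, with $\mathrm{Var}(e_j)=\sigma_j^2>0$ and $\mathrm{Var}(\eta)=\sigma^2$. Its coordinates may be correlated, so every equation in (1) may be confounded. The $\theta_j$ are unknown and may have zero entries. Thus the given graph may contain false edges.

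In matrix form, $X=BX+AG+e$. With $K=(I-B)^{-1}$ and $\Gamma=(KA)^T$, we obtain the usual first stage

$$X=\Gamma^TG+Ke.$$

We call $Z=\Gamma^TG$ the genetic component. The matrix $\Gamma$ is typically dense. For example, take the cascade $X_j=X_{j-1}\pm G_j+e_j$ with independent standard inputs. The last gene has heritability $1/2$, but each variant explains only a fraction $1/(2p)$ of its variance.

We observe two independent samples of $n$ independent individuals, one for each stage.

### 2.2 | Estimation of genetic effects

For real or complex coefficients $\vartheta=(\vartheta_1,\dots,\vartheta_p)$, let $\Gamma(\vartheta)$ be the matrix obtained by putting $\vartheta$ in place of $\theta$. For a $q\times p$ matrix $M$, let $\Pi_j(M)$ consist of the columns $M_l$, $l\in\mathrm{pa}(j)$, followed by the unit vectors of $\mathrm{cis}(j)$. Then $\Pi_j(\Gamma)^TG=\mathbb E(V_j\mid G)$ is the ideal instrument for equation $j$.

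Two difficulties guide the construction. A bias of order $1/n$ in each coefficient, or in a product of coefficients, can add up over many paths. Also, the instruments for one gene must be estimated from the equations of its ancestors, and there are far too few individuals to give each layer a fresh sample.

Set

$$\Lambda=\log(np),\qquad F=\lceil30\Lambda\rceil,\qquad m=\lfloor n/(4F^2+1)\rfloor,\qquad h=2^{-F/2}.$$

Divide the first sample into a pilot of $m$ individuals and two blocks. Each block has $F$ groups, each group has $F$ folds, and each fold has $2m$ individuals.

*Pilot.* Regress $X_j$ on $V_j$ by least squares. Let $\tilde\theta_j$ be the coefficient and $\hat\sigma_j^2$ the mean squared residual. Let $S_j^TS_j$ be the Cholesky factorization of the sample second moment matrix of $V_j$. If some $S_j$ is singular or some $\hat\sigma_j=0$, return $\hat\Gamma=0$.

*Complex folds.* Pair the individuals in each fold. Replace each pair $(G,X)$, $(G',X')$ by $(G+\mathrm iG',X+\mathrm iX')/\sqrt2$. The resulting $m$ observations satisfy the expression equations in (1). Bold letters denote their data matrices.

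*One round.* Given input coefficients $\vartheta$ and a group of folds, treat each gene as follows. Start from $u=\tilde\theta_j$ and, on each fold in turn, update

$$u\leftarrow u+\mathbf W_j^+(\mathbf X_j-\mathbf V_ju),\qquad \mathbf W_j=\mathbf G\,\Pi_j(\operatorname{Re}\Gamma(\vartheta)). \tag{2}$$

Here $W^+=(W^*W)^{-1}W^*$, and the update is skipped if this inverse does not exist. The final $u$ is the $j$th output. The input is used only to form the instruments.

*One block.* Run $F$ rounds on the $F$ groups, feeding each output into the next round. Then round the real and imaginary parts of all coordinates of $S_j\vartheta_j/\hat\sigma_j$ to the nearest point of $\zeta+h\mathbb Z$, and transform back. The shift $\zeta$ is uniform on $[0,h)$ and is drawn once, independently, for each block. This defines two maps $\Phi_1$ and $\Phi_2$.

*Estimator.* Solve

$$\vartheta^{(1)}=\Phi_1(\vartheta^{(2)}),\qquad\vartheta^{(2)}=\Phi_2(\vartheta^{(1)}), \tag{3}$$

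and put $\hat\Gamma=\operatorname{Re}\Gamma(\vartheta^{(1)})$.

The $j$th output of a round depends only on inputs with index below $j$. Hence (3) has exactly one solution. It is computed in one pass through the genes, storing the intermediate coefficients and the predicted expressions on each fold. This takes $O(npd^2)$ arithmetic operations, with $\hat\Gamma$ kept in factored form.

### 2.3 | Gene selection

On the second sample, let $P_U$ be the projection onto the columns of $\mathbf G\hat\Gamma$ indexed by $U$. Given a bound $s\ge1$ on the number of causal genes, define

$$\hat\beta\in\arg\min_{\|b\|_0\le s}\ \max_{|U|\le2s}\|P_U(\mathbf Y-\mathbf Xb)\|. \tag{4}$$

This is a best subset version of the Anderson–Rubin criterion. It takes polynomial time only for fixed $s$. For arbitrarily correlated covariates, no efficient general replacement is known even without confounding (Kelner et al., 2021).

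### 2.4 | Theoretical results

We write $\|\cdot\|$ for Euclidean and operator norms, $\Sigma_G=\mathrm{Cov}(G)$, and $|u|_G^2=u^T\Sigma_Gu$. The following conditions are used.

**(C1)** $\Sigma_G$ is nonsingular, and $\|u^TG\|_{\psi_2}\le\kappa|u|_G$ for all $u$, where $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm.

**(C2)** There are a diagonal matrix $D\succeq\mathrm{Cov}(e)$ and a number $\tau\ge1$ such that

$$v^TKDK^Tv\le\tau^2\,\mathrm{Var}(v^TZ+u^TG) \tag{5}$$

whenever, for some $j$, $v$ is supported on $\mathrm{pa}(j)$ and $u$ on $\mathrm{cis}(j)$.

**(C3)** Inequality (5) also holds for $u=0$ and all $2s$-sparse $v$.

Constants $C,c>0$ depend only on $\kappa$ and may change from line to line.

*Remark 1.* Conditions (C2) and (C3) concern the joint strength of the instruments. They follow from local assumptions that do not involve $B$. Suppose that:

- the sets $\mathrm{cis}(j)$ are disjoint, and $\mathrm{Var}(\sum_ju_j^TG_{\mathrm{cis}(j)})\ge c_1\sum_j\mathrm{Var}(u_j^TG_{\mathrm{cis}(j)})$ for all $u_j$;
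- the correlation matrix of $e$ has norm at most $c_2$;
- $\sigma_j^2\le c_3\mathrm{Var}\{(AG)_j\}$ for all $j$.

Take $D_{jj}=c_2c_3\mathrm{Var}\{(AG)_j\}$. With $w=K^Tv$ we have $v^TZ=\sum_iw_i(AG)_i$, and $w_j=0$ when $v$ is supported on $\mathrm{pa}(j)$. So both conditions hold with $\tau^2=\max(1,c_2c_3/c_1)$, for every acyclic graph and all regulatory weights.

**Theorem 1.** *Assume (C1) and (C2). Let $k\ge1$ be an integer and let $n\ge C\tau^2(d+k\Lambda)\Lambda^2$. With probability at least $1-1/(np)$, all $k$-sparse $v\in\mathbb R^p$ satisfy*

$$|(\hat\Gamma-\Gamma)v|_G^2\le C\,\frac{(d+k\Lambda)\Lambda^2}{n}\;v^TKDK^Tv.$$

In the setting of Remark 1, the last factor is at most $\tau^2|\Gamma v|_G^2$. The genetic component of every gene, and of every sparse contrast of genes, is then estimated with small *relative* error. This includes contrasts between nearly collinear genes.

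For selection, let $\omega_j=\min\{\mathrm{Var}(v^TZ):v_j=1,\ \|v\|_0\le2s\}$. This is the genetic variance of gene $j$ that no $2s-1$ other genes can reproduce.

**Theorem 2.** *Assume (C1)–(C3), $\|\beta\|_0\le s$ and $n\ge C\tau^2(d+s\Lambda)\Lambda^2$. With probability at least $1-1/p$,*

$$\max_j\omega_j(\hat\beta_j-\beta_j)^2\le|\Gamma(\hat\beta-\beta)|_G^2\le C\sigma^2\frac{s\log p}{n}. \tag{6}$$

*If also $\|\beta\|_0=s$, and $\omega_j\beta_j^2$ exceeds the right side of (6) whenever $\beta_j\ne0$, then $\mathrm{sign}(\hat\beta)=\mathrm{sign}(\beta)$ on the same event.*

The rate in (6) has no first-stage term. For $s\le\sqrt p$ it cannot be improved in general, because the model includes unconfounded regression on independent genes (Raskutti et al., 2011).

## 3 | THE COST OF AN UNKNOWN NETWORK

Each equation in (1) is sparse, so one might hope to learn the graph at a logarithmic cost. This is impossible in general. Let $\mathcal M_p$ be the class of models (1) in which:

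- $q=p$, $G\sim N(0,I)$, $e\sim N(0,I)$ and $\sigma^2=3/2$;
- gene $j$ has the single local variant $G_j$, with coefficient one, and at most two regulators among genes $1,\dots,j-1$;
- exactly one $\beta_j$ is nonzero, and $\omega_j\beta_j^2\ge1/16$, where $s=1$.

These models satisfy (C1)–(C3) with $d=3$, $D=I$ and $\tau=1$.

**Theorem 3.** *There are absolute constants $C,c>0$ with the following properties.*

*(a) If the graph is given, $C\log^3p$ individuals suffice to identify the causal gene with probability at least $1-1/p$ in every model of $\mathcal M_p$.*

*(b) If the graph is not given, every procedure based on $n\le cp^{1/5}$ individuals fails to identify the causal gene with probability at least $1/3$ in some model of $\mathcal M_p$.*

Part (b) places no restriction on computation. Its proof hides only edges of weight $(2n)^{-1/2}$. None of them can be located from the data, yet together they carry almost all the genetic variance of the causal gene.

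## 4 | DISCUSSION

Gao et al. (2019) used a network to encourage connected genes to have similar effects on the trait. Our results exhibit a different benefit, which requires no such similarity. The network tells us how to combine many weak variants into a strong instrument. Theorem 3 shows that this information can reduce the required sample size exponentially, and so supports their advice to rely on external networks.

The two kinds of error in a network have different costs. In the setting of Remark 1, false edges that preserve acyclicity only increase $d$. Missing edges can make selection impossible at polylogarithmic sample sizes, even when each is very weak.

Several limitations remain. The proofs use acyclicity and normal errors. A confounder that acts on most genes can make $\tau$ large. We do not claim that the power of the logarithm or the exponent $1/5$ is optimal. Finally, the separation is asymptotic. The sample splitting was designed for the proof, and we have not studied numerical performance.

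## APPENDIX A | PROOF OF THEOREM 1

We use two standard facts, which follow from net arguments in both the real and the complex case (Vershynin, 2018, Chapter 4).

**(F1)** Consider a fixed $r$-dimensional space of random variables whose $\psi_2$ norms are at most $C$ times their $L^2$ norms. With $m$ independent observations, all empirical $L^2$ norms lie between $0.9$ and $1.1$ times the population norms, except with probability $2e^{Cr-cm}$.

**(F2)** Consider a matrix with at most $r$ rows and columns, whose rows are independent and identically distributed centered normal vectors with covariance at most $I$. Its norm is at most $C\sqrt{r+t}$, except with probability $2e^{-t}$.

A centered complex normal vector $\xi$ is *circular* if $e^{\mathrm i\phi}\xi$ has the law of $\xi$ for every real $\phi$. Its law is determined by its covariance $\mathbb E\xi\xi^*$. The errors in a complex fold are circular.

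### A.1 | A resolvent bound that does not depend on depth

**Lemma 1.** *For each column index $j$, let $P_j$ be a fixed orthogonal projection of rank at most $r$, whose range is supported on coordinates below $j$. Let $E=\sum_{t=1}^FE_t$ be a sum of adapted random square matrices. Suppose that, given the past, the stacked columns of $E_t$ are circular normal with covariance at most $\alpha_t^2\,\mathrm{diag}(P_1,P_2,\dots)$, for constants $\alpha_t$. Put $\alpha^2=\sum_t\alpha_t^2$. If $\ell\ge2$ and $\alpha^2(r+\ell)\le c$, then every fixed unit vector $w$ satisfies*

$$\big\{\mathbb E\|(I-E)^{-1}w-w\|^{2\ell}\big\}^{1/(2\ell)}\le C\alpha\sqrt{r+\ell}.$$

*Proof.* We first reduce to independent columns. Let $\Sigma_t$ be the conditional covariance of $E_t$. Define $N_t$ by the stacked vector $\{\alpha_t^2\mathrm{diag}(P_j)-\Sigma_t\}^{1/2}\gamma_t$, where the $\gamma_t$ are new independent standard circular vectors. Given the enlarged past, $E_t+N_t$ has a fixed law. Hence, with $N=\sum_tN_t$, the matrix $E+N$ has independent circular columns with covariances $\alpha^2P_j$.

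On strictly upper triangular matrices, $f(E)=(I-E)^{-1}w-w$ is a polynomial in the entries, without conjugates. Given all the original variables, $N$ is circular, so every homogeneous polynomial of positive degree in $N$ has mean zero. Thus $f(E)$ is the conditional mean of $f(E+N)$. By Jensen's inequality, it suffices to treat independent columns.

Write these columns as $\alpha P_j\mathcal B_j(1)$, with independent standard complex Brownian motions $\mathcal B_j$. Let $y=(I-E)^{-1}w$, so that

$$y-w=\sum_jy_j\,\alpha P_j\mathcal B_j(1).$$

The coordinate $y_j$ depends only on the motions with index above $j$. Run the motions one after another in decreasing order of $j$. The partial sums form a continuous martingale $z$ that ends at $y-w$.

Let $z_*=\sup\|z\|$, so that $\|y\|\le1+z_*$. Itô's formula gives $\|z\|^2\le\mathcal N+r\alpha^2\|y\|^2$ at all times. Here $\mathcal N$ is a real continuous martingale with quadratic variation at most $2\alpha^2z_*^2\|y\|^2$. Continuous martingales starting at zero satisfy $\|\sup|\mathcal N|\|_{L^\ell}\le C\sqrt\ell\,\|\langle\mathcal N\rangle^{1/2}\|_{L^\ell}$ for $\ell\ge2$ (Barlow and Yor, 1982).

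The number $a=\|z_*\|_{L^{2\ell}}$ is finite, since each $y_j$ is a polynomial in normal variables. By the Cauchy–Schwarz inequality,

$$a^2\le C\alpha\sqrt\ell\,a(1+a)+r\alpha^2(1+a)^2.$$

Therefore $a/(1+a)\le C\alpha\sqrt{r+\ell}\le1/2$, which proves the lemma. ∎

### A.2 | Propagation of coefficient errors

The estimator is equivariant under positive rescaling of the genes. We may thus assume that $D=I$, so that $\sigma_j\le1$.

Write $V_j=\Pi_j(\Gamma)^TG+K_j^Te$. The columns of $K_j$ are the transposed rows of $K$ indexed by $\mathrm{pa}(j)$, followed by zeros. Define

$$H_j=\Pi_j(\Gamma)^T\Sigma_G\Pi_j(\Gamma),\qquad Q_j=\Sigma_G^{1/2}\Pi_j(\Gamma)H_j^{-1/2},\qquad U_j=K_jH_j^{-1/2}.$$

By (C1) and (C2), $H_j$ is nonsingular and $\|U_j\|\le\tau$. The columns of $Q_j$ are orthonormal, and rows $j,\dots,p$ of $U_j$ vanish. With $g=\Sigma_G^{-1/2}G$, we have $H_j^{-1/2}V_j=Q_j^Tg+U_j^Te$.

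For coefficients $\vartheta$, put

$$x_j=H_j^{1/2}(\vartheta_j-\theta_j),\qquad R=\Sigma_G^{1/2}\{\Gamma(\vartheta)-\Gamma\}(I-B)^T.$$

Then $\Sigma_G^{1/2}\Pi_j(\Gamma(\vartheta))H_j^{-1/2}=Q_j+RU_j$. Subtracting the identities $\Gamma(\vartheta)_j=\Pi_j(\Gamma(\vartheta))\vartheta_j$ and $\Gamma_j=\Pi_j(\Gamma)\theta_j$ shows that the $j$th column of $R$ is $(Q_j+RU_j)x_j$.

Let $E_Q$ and $E_U$ have columns $Q_jx_j$ and $U_jx_j$. We obtain $R=E_Q(I-E_U)^{-1}$, and hence

$$E(x):=\begin{pmatrix}0&\tau E_Q\\0&E_U\end{pmatrix},\qquad T(x):=\{I-E(x)\}^{-1}=\begin{pmatrix}I&\tau R\\0&(I-E_U)^{-1}\end{pmatrix}. \tag{7}$$

The matrix $E(x)$ is strictly upper triangular. Its column for gene $j$ is $O_jx_j$, where $O_j$ stacks $\tau Q_j$ above $U_j$, and $\|O_j\|\le2\tau$.

The *test spaces* are the following real subspaces of the last $p$ coordinates: the coordinate axes, the ranges of the $U_j$, and the images under $K^T$ of the coordinate subspaces of dimension $\min(k,p)$. Let $[M]$ be the maximum of $\|Mw\|$ over unit vectors $w$ in these spaces. Define

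$$\mathrm{dist}(\vartheta',\vartheta'')=\max_j\|\operatorname{Re}(R'-R'')U_j\|\le[T(x')-T(x'')]. \tag{8}$$

Call $\vartheta$ *good* if $\mathrm{dist}(\vartheta,\theta)\le1/16$.

Very small perturbations can be handled crudely. If $[T(x)-I]\le1$, then $\|T(x)\|\le2\sqrt p$. If also $\max_j\|\bar x_j-x_j\|\le\mu\le1/(8p\tau)$, then $\|E(\bar x)-E(x)\|\le2\tau\sqrt p\,\mu$. The Neumann series then gives

$$\|T(\bar x)-T(x)\|\le16p^{3/2}\tau\mu. \tag{9}$$

### A.3 | The pilot

Apply (F1) to the span of $(V_j,e_j)$ for each $j$. Except with probability $(np)^{-4}$, for all $j$ and $u$,

$$\|H_j^{1/2}(\tilde\theta_j-\theta_j)\|\le2\sigma_j,\qquad\frac{\sigma_j}{2\tau}\le\hat\sigma_j\le2\sigma_j,\qquad\tfrac12\|H_j^{1/2}u\|\le\|S_ju\|\le2\tau\|H_j^{1/2}u\|. \tag{10}$$

The first bound holds because the fitted error is a projection of the vector of errors $e_j$. The lower bound on $\hat\sigma_j$ follows from

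$$\mathrm{Var}(e_j-x^TH_j^{-1/2}V_j)\ge\|x\|^2+(\sigma_j-\tau\|x\|)_+^2\ge\sigma_j^2/(1+\tau^2).$$

From now on we condition on a pilot satisfying (10).

### A.4 | One round is accurate and contracts

Put $\ell=\lceil10(d+k\Lambda)\rceil$ and $\varepsilon=C_1\tau\sqrt{\ell/m}$, where $C_1$ is a sufficiently large constant. The sample size condition ensures that $\varepsilon\le1/32$. Note also that $h\le(np)^{-10}$ and $\tau^2d\le n$.

**Lemma 2.** *Fix two good inputs at distance $\delta$, and run one round from each on the same group of folds. Let $x'$ and $x''$ be the normalized errors of the outputs. Except with probability $(np)^{-4}$:*

*(i) $[T(x')-I]\le\varepsilon$ and $[T(x'')-I]\le\varepsilon$;*

*(ii) $[T(x')-T(x'')]\le\varepsilon\delta+2^{-F}$;*

*(iii) $\|x_j'-x_j''\|\le C\delta\sigma_j$ for all $j$.*

*Proof.* Let $Q_j'$ and $Q_j''$ be the matrices $Q_j+\operatorname{Re}(R)U_j$ of the two inputs. They are within $1/16$ of $Q_j$ and within $\delta$ of each other. Let $\mathcal S_j$ be the complex span of the columns of all three matrices. On a given fold, let $P$ project onto $\mathbf g\mathcal S_j$.

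Apply (F1), and apply (F2) conditionally on $\mathbf g$. Except with probability $(np)^{-5}$, on all folds and for all $j$,

$$0.9\|u\|\le\frac{\|\mathbf gu\|}{\sqrt m}\le1.1\|u\|\ \ (u\in\mathcal S_j),\qquad\|P\mathbf eU_j\|\le\frac{\sqrt m}{16},\qquad\|\mathbf e_j\|\le2\sigma_j\sqrt m. \tag{11}$$

For the first input, put $W'=\mathbf gQ_j'$. Update (2) becomes $x\leftarrow J'x+W'^+\mathbf e_j$, where

$$J'=I-W'^+P(\mathbf gQ_j+\mathbf eU_j)=W'^+\{\mathbf g(Q_j'-Q_j)-P\mathbf eU_j\}.$$

On (11), the singular values of $W'$ lie in $[0.8\sqrt m,1.2\sqrt m]$, and $\|J'\|\le1/4$. The same holds for the second input. Since $\|W'-W''\|\le1.1\delta\sqrt m$, the formula for $W^+$ gives

$$\|W'^+-W''^+\|\le C\delta/\sqrt m,\qquad\|J'-J''\|\le C\delta.$$

Index the folds by $t$ and expand the recursion:

$$x_j'=J_F'\cdots J_1'H_j^{1/2}(\tilde\theta_j-\theta_j)+\sum_{t=1}^FM_{tj}'\mathbf e_{tj},\qquad M_{tj}'=J_F'\cdots J_{t+1}'W_t'^+. \tag{12}$$

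The first term has norm at most $2\sigma_j4^{-F}$. By telescoping products, it differs between the two runs by at most $C\delta\sigma_j$, and

$$\|M_{tj}'\|,\ \|M_{tj}''\|\le\frac{C2^{t-F}}{\sqrt m},\qquad\|M_{tj}'-M_{tj}''\|\le\frac{C\delta2^{t-F}}{\sqrt m}. \tag{13}$$

Together with (11), this proves (iii).

For (i) and (ii), reveal all genotypes first, and then reveal the errors of the folds in the *reverse* order $F,\dots,1$. In this filtration the multipliers $M_{tj}'$ and $M_{tj}''$ are predictable. Replace both by zero whenever they are undefined or (13) fails. They remain predictable, and nothing changes on (11).

Let $\bar x'$ and $\bar x''$ be the resulting sums in (12), without the first term. Consider the strictly upper triangular matrix

$$\mathcal E=\begin{pmatrix}E(\bar x')&\{E(\bar x')-E(\bar x'')\}/\delta\\0&E(\bar x'')\end{pmatrix},$$

for which

$$(I-\mathcal E)^{-1}=\begin{pmatrix}T(\bar x')&\{T(\bar x')-T(\bar x'')\}/\delta\\0&T(\bar x'')\end{pmatrix}.$$

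If $\delta=0$, the runs coincide and the off-diagonal blocks are set to zero.

Fold $t$ contributes a vector $L_i\mathbf e_{tj}$ to each of the two columns $i$ belonging to gene $j$. Here $L_i$ is predictable and $\|L_i\|\le C\tau2^{t-F}/\sqrt m$. Its range lies in $\mathrm{range}(O_j)\oplus\{0\}$ for the first column, and in $\mathrm{range}(O_j)\oplus\mathrm{range}(O_j)$ for the second. Let $P_i$ project onto that space. Since $\mathrm{Cov}(e)\preceq I$, any fixed vectors $u_i$ satisfy, given the past,

$$\mathrm{Var}\Big(\sum_iu_i^*L_i\mathbf e_{t,j(i)}\Big)\le2\sum_i\|L_i^*u_i\|^2\le\frac{C\tau^24^{t-F}}m\sum_i\|P_iu_i\|^2.$$

So Lemma 1 applies with $r=2d$ and $\alpha=C\tau/\sqrt m$.

Take $1/2$-nets of the unit spheres of the test spaces in both copies. They contain at most $6p^k5^{d+k}$ points. By Markov's inequality, the error at a given point exceeds $\exp(1)$ times the bound of Lemma 1 with probability at most $e^{-2\ell}$. Thus, except with probability $(np)^{-5}$,

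$$[T(\bar x')-I],\ [T(\bar x'')-I]\le\varepsilon/2,\qquad[T(\bar x')-T(\bar x'')]\le\varepsilon\delta.$$

By (9), restoring the first term of (12) changes each resolvent by at most $32p^{3/2}\tau4^{-F}\le\frac12\min(\varepsilon,2^{-F})$. This proves (i) and (ii). ∎

### A.5 | Reusing the sample

The inputs in (3) depend on both blocks, so Lemma 2 does not apply to them directly. Consider instead the unobservable coefficients

$$\vartheta^{1\circ}=\Phi_1(\theta),\qquad\vartheta^{2\circ}=\Phi_2(\theta).$$

We show that with high probability they solve (3) exactly.

Apply Lemma 2 successively to the rounds started from $\theta$, conditioning each time on the earlier groups. By (i) and (8), every output is good. By (10), the final rounding changes each $x_j$ by at most $3h\sqrt d$. Hence (9) gives

$$[T-I]\le2\varepsilon\le1/16\quad\text{for both }\vartheta^{1\circ}\text{ and }\vartheta^{2\circ}. \tag{14}$$

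In particular, both are good.

Given the pilot, $\vartheta^{1\circ}$ is independent of the second block and its shift. Run that block from $\vartheta^{1\circ}$ and from $\theta$, and let $\delta_r$ be the distance between the runs after $r$ rounds. By Lemma 2 and (8), both runs stay good and

$$\delta_r\le\delta_{r-1}/2+2^{-F}.$$

Therefore $\delta_{F-1}\le3\cdot2^{-F}$. By (iii) in the last round and (10), the coordinates to be rounded differ between the runs by at most $C\tau^22^{-F}$.

There are at most $2pd$ real coordinates, and the shift is independent of them. The probability that any coordinate is rounded differently in the two runs is at most $Cpd\tau^22^{-F}/h\le(np)^{-4}$. Outside this event,

$$\Phi_2(\vartheta^{1\circ})=\Phi_2(\theta)=\vartheta^{2\circ}.$$

By symmetry, $\Phi_1(\vartheta^{2\circ})=\vartheta^{1\circ}$. The total failure probability, including the pilot, is at most $(4F+3)(np)^{-4}\le1/(np)$.

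The solution of (3) is unique, so $\vartheta^{(1)}=\vartheta^{1\circ}$. For $k$-sparse $v$, (7) and (14) now give

$$|(\hat\Gamma-\Gamma)v|_G=\|\operatorname{Re}(R)K^Tv\|\le(2\varepsilon/\tau)\|K^Tv\|.$$

Since $m\ge cn/\Lambda^2$, Theorem 1 follows. ∎

## APPENDIX B | PROOF OF THEOREM 2

By Theorem 1 with $k=2s$ and (C3), we have $|(\hat\Gamma-\Gamma)v|_G\le|\Gamma v|_G/8$ for all $2s$-sparse $v$, except with probability $1/(2p)$. Condition on such a first sample.

For each $U$ with $|U|\le2s$, apply (F1) to the linear forms in $G$ spanned by $\Gamma_U$ and $\hat\Gamma_U$. Then apply (F2) conditionally on $\mathbf G$, using $\mathrm{Var}(v^TKe)\le\tau^2|\Gamma v|_G^2$. A union bound shows that, except with probability $1/(2p)$, the conclusions of (F1) hold for all $U$, and

$$\|P_U\boldsymbol\eta\|\le C\sigma\sqrt{s\log p},\qquad\|P_U\mathbf eK^Tv\|\le C\tau\sqrt{s\log p}\,|\Gamma v|_G\le0.1\sqrt n\,|\Gamma v|_G$$

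for all $v$ supported on $U$. For such $v$,

$$\|P_U\mathbf Xv\|\ge\|\mathbf G\hat\Gamma v\|-\|\mathbf G(\hat\Gamma-\Gamma)v\|-\|P_U\mathbf eK^Tv\|\ge\tfrac12\sqrt n\,|\Gamma v|_G.$$

Take $v=\hat\beta-\beta$ and let $U$ be its support. By (4), $\|P_U\mathbf Xv\|\le2\max_{|U'|\le2s}\|P_{U'}\boldsymbol\eta\|$. This gives the second inequality in (6). The first follows from the definition of $\omega_j$.

Under the signal condition, all $s$ causal coefficients are estimated with the correct sign. Since $\hat\beta$ is $s$-sparse, its other coordinates vanish. ∎

## APPENDIX C | PROOF OF THEOREM 3

Part (a) is Theorem 2 with $s=1$. For (b), we construct two priors with different causal genes. Under each, the data are close in law to the same distribution $\mathbb P_0$, in which the phenotype is pure noise. Notation for the construction is local to this appendix, and $o(1)$ denotes a quantity that tends to zero as $M\to\infty$, uniformly in $n$.

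*Step 1: the network.* For a large integer constant $M$, put

$$m=M^3n^3,\qquad b=Mn,\qquad L=2Mn^2m,\qquad\gamma=(2n)^{-1/2}.$$

A module contains three kinds of genes.

- There are $m$ groups of $b$ *sources*, which have no regulators. One source in each group is chosen uniformly to be active.
- There are $L$ *receivers*. Each chooses a group uniformly and is regulated by its active source, with weight $\gamma$.
- There is a *chain* of $L$ genes. The $l$th is regulated by the $l$th receiver and by the preceding chain gene, if any, with unit weights.

All choices are independent. Take two independent modules. Add two genes, labeled $+$ and $-$, that are regulated by the two chain ends with weights $(1,1)$ and $(1,-1)$. Every gene also has its own input $G_j+e_j$.

This uses at most $12M^4n^5$ genes, which is at most $p$ if $c$ is small. Any remaining genes are isolated. Let $a\in\{1,\dots,b\}^{2m}$ record the active sources, and let $\pi$ be its uniform law.

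*Step 2: the phenotype.* Let $t_\pm(a)$ be the unit vector with entries $(2m)^{-1/2}$ on the active sources of the first module and $\pm(2m)^{-1/2}$ on those of the second. Put $\beta_0=\sqrt m/(2\sqrt2\gamma L)$. Summing over paths gives

$$\beta_0X_\pm=(t_\pm/2+r_\pm)^T(G+e).$$

The remainder $r_\pm$ has $4L+1$ entries of size $\beta_0$, from the receivers, the chains and the gene itself. It also has an entry of size $\beta_0\gamma|N-L/m|$ at each active source, where $N$ is the number of its receivers. Thus $\|r_+\|=\|r_-\|$ and

$$\mathbb E\|r_\pm\|^2\le\beta_0^2(4L+1+2\gamma^2L)\le1/(Mn). \tag{15}$$

Under prior $\pm$, gene $\pm$ is causal with coefficient $\beta_0$, and $\eta=-t_\pm^Te+\nu$ with an independent $\nu\sim N(0,1/2)$. Then $\sigma^2=3/2$ and

$$Y=t_\pm^T(G-e)/2+r_\pm^T(G+e)+\nu. \tag{16}$$

By (15), $\|r_\pm\|\le1/20$ with probability $1-o(1)$. On this event the model belongs to $\mathcal M_p$, as we now check. Any gene other than $+$ and $-$ has no ancestors in at least one of the modules. The part of $t_\pm/2+r_\pm$ in that module has norm at least $8^{-1/2}-1/20>1/4$. For the remaining gene, $t_+\perp t_-$ gives, for all real $x$,

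$$\|(t_\pm/2+r_\pm)-x(t_\mp/2+r_\mp)\|\ge(1+|x|)(8^{-1/2}-1/20)>1/4.$$

Hence $\omega_\pm\beta_0^2\ge1/16$.

Now delete the middle term of (16). Given the network and all values of $(G,e)$, this is a normal mean shift. Its average Kullback–Leibler divergence over $n$ individuals is $2n\,\mathbb E\|r_\pm\|^2\le2/M$. Up to total variation $o(1)$, we may therefore assume that

$$Y=t_\pm(a)^T\xi/\sqrt2+\nu, \tag{17}$$

where $\xi$ equals $(G-e)/\sqrt2$ on the sources and zero elsewhere.

Let $\mathcal D$ consist of the $n$ observations of all expressions and of the genotypes of all genes other than the sources. A source has expression $G_j+e_j$, which is independent of $G_j-e_j$. So the observations of $\xi$ are independent of $(\mathcal D,a)$. The data are equivalent to $(\mathcal D,\boldsymbol\xi,\mathbf Y)$. Let $\mathbb P_0$ be their law when $\mathbf Y$ is replaced by independent standard normal noise.

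*Step 3: $\mathcal D$ carries little information about $a$.* The source expressions are independent of $a$. Given these, information about $a$ enters only through the vectors $\mathbf X_j-\mathbf G_j\in\mathbb R^n$ of the $2L$ receivers.

Given $a$ and the sources, these vectors are independent. Each has law $\mathbb Q=m^{-1}\sum_{l=1}^mN(\gamma\mathbf s_l,I)$, where the $\mathbf s_l$ are the expression vectors of the active sources in its module. The $\mathbf s_l$ are independent $N(0,2I)$ vectors, so the mean of $\mathbb Q$ is $\bar{\mathbb Q}=N(0,(1+2\gamma^2)I)$. Taking the variance of an average of $m$ independent densities, and evaluating a normal integral, we get

$$\mathbb E\,\mathrm{KL}(\mathbb Q\|\bar{\mathbb Q})\le\mathbb E\,\chi^2(\mathbb Q\|\bar{\mathbb Q})=\frac{(1+2\gamma^2)^n-1}m\le\frac2m.$$

The mutual information therefore satisfies $I(a;\mathcal D)\le4L/m=8Mn^2$.

Let $\mu$ be the posterior of $a$ given $\mathcal D$. The negative part of $\log\{\mu(a)/\pi(a)\}$ has mean at most one, so its positive part has mean at most $9Mn^2$. Let $\mu'$ be the restriction of $\mu$ to the set where $\mu(a)\le e^{9M^2n^2}\pi(a)$, and let $u$ be the mass removed. Markov's inequality gives $\mathbb Eu\le1/M$.

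*Step 4: the phenotype looks like noise.* Fix a sign. Let $\mathcal L_a$ be the likelihood ratio of $(\boldsymbol\xi,\mathbf Y)$ under (17) with respect to $\mathbb P_0$. If $a$ and $a'$ agree in $H$ groups, then $t_\pm(a)^Tt_\pm(a')=H/(2m)$. Mehler's formula gives

$$\mathbb E_0\mathcal L_a\mathcal L_{a'}=\{1-H/(4m)\}^{-n}\le e^{nH/(2m)}.$$

For fixed $a$, we have $\int e^Hd\pi(a')=\{1+(e-1)/b\}^{2m}\le e^{4m/b}$. Since $n\le2m$ and $\mu'$ has mass at most one, Hölder's inequality yields, conditionally on $\mathcal D$,

$$\mathbb E_0\Big(\int\mathcal L_a\,d\mu'\Big)^2\le\Big(\iint e^H\,d\mu'\,d\mu'\Big)^{n/(2m)}\le\exp\Big(\frac{9M^2n^3}{2m}+\frac{2n}b\Big)\le e^{7/M}.$$

Consequently,

$$\mathbb E_0\Big|\int\mathcal L_a\,d\mu-1\Big|\le u+(e^{7/M}-1+2u)^{1/2}.$$

The average of the right side over $\mathcal D$ is $o(1)$.

Thus the law of the data under either prior is within total variation $o(1)$ of $\mathbb P_0$. This remains true after conditioning the priors on $\|r_\pm\|\le1/20$, which puts them on $\mathcal M_p$. The two priors have different causal genes, so every procedure errs with probability at least $1/2-o(1)$ under one of them. Taking $M$ large completes the proof. ∎
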